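# The Action Gap and the Curse of Horizon in Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The action-gap regularity of Farahmand [1] explains why a rough estimate of the optimal action-value function can yield a nearly optimal policy. We ask what this regularity is worth when no such estimate is available, and the learner knows only a class of policies that contains the optimal one. Without the regularity, this problem takes a number of episodes exponential in the horizon $H$, even under bounded concentrability. We prove that with $A$ actions and action-gap exponent $\zeta>0$, the minimax number of episodes is

$$A^{(1+o(1))\,H\log(1+1/\zeta)/\log H}$$

when the other parameters are polynomial in $H$. Thus every $\zeta>0$ breaks the exponential barrier, and none makes the problem polynomial. The upper bound needs no simulator, exploratory distribution or value-function class. The lower bound holds even if the learner may return to any state it has seen.

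## 1 Introduction

This paper determines how much the action-gap regularity reduces the difficulty of reinforcement learning (RL). Farahmand [1] showed that if gaps below $t$ have probability $O(t^\zeta)$, then a uniform error $\varepsilon$ in the action-value function causes a performance loss of only $O(\varepsilon^{1+\zeta})$. That result starts from a value estimate, as the theory of plug-in classifiers does [2]. In classification, however, the low-noise condition also helps a learner that models only the decision rule [3]. We study the corresponding RL problem, in which the learner has a class containing the optimal policy and the value function may be arbitrarily complex.

In this setting $\zeta$ governs the dependence on the horizon, and we find that dependence up to a factor $1+o(1)$ in the exponent. For example, when $\zeta=1$, the $A^H$ cost of exhaustive search falls to $A^{(1+o(1))H/\log_2H}$ and no further.

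To see where this expression comes from, suppose that the candidate policies disagree on a set of states that can be reached with probability $p$. Most of these states have a gap of order at least $p^{1/\zeta}$, so an expected reward of about $p^{1+1/\zeta}$ is at stake. At a cost of $A^k$, the learner can try all action sequences for the next $k$ steps. Either this refutes some candidates, or the reward lies behind further disagreements. In the second case, those disagreements can be reached with probability about $p^{1+1/\zeta}$, and they are $k$ steps closer to the end. After $m=H/k$ repetitions the horizon runs out, and the probability has fallen to $p^{(1+1/\zeta)^m}$. Balancing the two costs gives $m\approx\log H/\log(1+1/\zeta)$.

The obstacle to this plan is that exponentially many candidates may each postpone the verdict to a different rare set of states. We overcome it with a weighted tournament. The optimal policy must score well, while the *average* score is bounded by the probability that a single, explicitly constructed policy reaches further disagreements.

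Earlier uses of the action-gap regularity rely on value estimates, whether the policy is greedy [1, 4] or fitted by a classifier [5]. With a policy class alone, the general upper bound is of order $A^H$ and comes from importance sampling [6]. Exponential lower bounds are known for agnostic learning [7, 8]. Krishnamurthy et al. [9] obtained one for realizable classes with bounded coverability, against proper deterministic learners. Li [10] studied realizable classes when the learner can sample from an exploratory distribution. He proved an $\exp(\Omega(H))$ lower bound under all-policy concentrability, and a rate of $\exp(\Theta(\sqrt H))$ under the stronger pushforward condition. Our learner has no such distribution.

The closest positive results that use a gap assume a simulator and a uniform gap. The bound of Mou et al. [11] scales with an eluder dimension, which can be of the order of the size of the class. Mhammedi et al. [12] also require a realizable value-function class. We borrow from [11] the idea of moving on to later disagreements. We also use the halving and committee principles [13, 14], and our lower bound uses the randomly labeled combination locks of [7, 9].

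Section 3 gives the algorithm and its guarantee for an arbitrary gap distribution (Theorem 1). Section 4 combines it with a matching lower bound to obtain the exact exponent (Theorem 2).

## 2 Notations

We consider an episodic Markov Decision Process (MDP) with horizon $H\ge2$. Its measurable state space $\mathcal X$ is the disjoint union of stages $\mathcal X_1,\dots,\mathcal X_H$, and its action set $\mathcal A$ has $A\ge2$ elements. The first state has distribution $\rho$. Rewards are nonnegative and sum to at most $1$ along every trajectory, from every starting state.

The letter $\beta$ denotes an arbitrary policy, possibly randomized and history-dependent. We write $\mathbb P^\beta$ for the law of its trajectory and $X_h$ for the state at stage $h$. The optimal value functions are $V^*$ and $Q^*$. The quantity $\mathrm{Loss}(\beta)$ is $\int V^*d\rho$ minus the expected total reward of $\beta$.

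The learner is given a finite class $\Pi$ of measurable maps $\pi:\mathcal X\to\mathcal A$. Throughout, $\Pi$ contains a policy $\pi^*$ that is greedy with respect to $Q^*$ at every state. The learner knows the numerical constants in the assumptions below, but not the MDP.

An *online* learner starts each episode from $\rho$. A learner *with resets* may also start an episode from any state that it has already observed. In both cases we count episodes.

## 3 Action-Gap Theorem for Policy Search

Define the action-gap function by

$$\mathbf g(x)\triangleq\min\{V^*(x)-Q^*(x,\pi(x)):\ \pi\in\Pi,\ \pi(x)\ne\pi^*(x)\},$$

with $\min\emptyset=\infty$. With two actions, this is the gap of [1] at every state where $\Pi$ is not unanimous.

**Assumption A1 (Action-Gap).** There are constants $c_g\ge1$ and $\zeta>0$ such that, for all $\beta$, $h$ and $t>0$,

$$\mathbb P^\beta(\mathbf g(X_h)\le t)\le c_g\,t^\zeta .$$

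**Definition 1** (Concentrability). *The MDP has concentrability at most $C$ if there are probability measures $\mu_1,\dots,\mu_H$ such that $\mathbb P^\beta(X_h\in\cdot)\le C\mu_h$ for all $\beta$ and $h$.*

The learner neither knows nor samples from $\mu_h$. In this form the condition is also called coverability [15].

These are finite-horizon versions of the two hypotheses of [1], with two differences. First, [1] imposes the gap condition under the reference measure. Together with concentrability, that gives the all-policy form used here and in [4], with $c_g$ multiplied by $C$. Second, A1 does not exempt ties. Section 4 shows that the problem is exponentially hard if they are exempted.

Our upper bound does not need the polynomial form of A1. Call $\psi:(0,1]\to(0,1]$ a *gap profile* if

$$\mathbb P^\beta(\mathbf g(X_h)<\psi(p))\le p\qquad\text{for all }\beta,\ h,\ p .$$

Under A1, the function $\psi(p)=(p/c_g)^{1/\zeta}$ is a gap profile.

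**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$, $C\ge1$ and $\psi:(0,1]\to(0,1]$, and let $m\ge1$ be an integer. Define*

$$p_1=\frac\varepsilon8,\qquad p_{j+1}=\frac{p_j}{32}\,\psi\!\left(\frac{p_j}{4H}\right),\qquad \alpha_j=\prod_{i=1}^{j}\frac{p_i}{CH}.$$

*There is an online learner that uses at most*

$$A^{\lceil H/m\rceil}\;\alpha_{m+1}^{-8}\;\log^2(e|\Pi|/\delta)\tag{1}$$

*episodes and has the following guarantee. In every MDP with concentrability at most $C$ and gap profile $\psi$, it returns a policy with loss at most $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Let $k=\lceil H/m\rceil$ and $\alpha=\alpha_{m+1}$. Note that $\alpha\le p_{j+1}\le p_j/32$ for all $j\le m$.

The learner works in rounds and keeps a set of candidates $\mathcal V\subseteq\Pi$, initially $\Pi$. We first describe the objects attached to one round.

Write $\bar{\mathbb E}_\pi$ for the uniform average over $\pi\in\mathcal V$. Let $\hat\pi$ be the plurality vote of $\mathcal V$, with ties broken in a fixed order. Define

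$$d(x)=\bar{\mathbb E}_{\pi'}\mathbb I\{\pi'(x)\neq\hat\pi(x)\},\qquad d_\pi(x)=\bar{\mathbb E}_{\pi'}\mathbb I\{\pi'(x)\neq\pi(x)\}.$$

No action has more votes than $\hat\pi(x)$. Also, two candidates can differ only if one of them differs from $\hat\pi$. Hence

$$d_\pi\ge d\quad\text{for every }\pi,\qquad\qquad \bar{\mathbb E}_\pi d_\pi\le 2d .\tag{2}$$

The *$\pi$-continuation* from a state $x$ follows $\pi$ for $k$ steps, or until the episode ends, and follows $\hat\pi$ afterwards. Let $v_\pi(x)$ be its expected total reward. Let $f_\pi(x)$ be the probability that, after the first $k$ steps, it visits a state where $\pi\ne\hat\pi$.

**Probes.** We define policies $\beta_j$ and stopping times $\tau_j\in\{1,\dots,H,\infty\}$ for $j=1,\dots,m+1$. Let $\beta_1=\hat\pi$, and let $\tau_1$ be the first stage $h$ with $d(X_h)\ge\alpha_1$, or $\infty$ if there is none.

The policy $\beta_{j+1}$ follows $\beta_j$ until time $\tau_j$. If $\tau_j<\infty$, then at $x=X_{\tau_j}$ it selects at most one candidate, choosing each $\pi\in\mathcal V$ with probability

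$$\frac{d_\pi(x)}{2\,d(x)\,|\mathcal V|}.\tag{3}$$

By (2), these probabilities sum to at most one. If it selects $\pi$, it runs the $\pi$-continuation. If it selects nothing, it follows $\hat\pi$.

Let $\tau_{j+1}$ be the first stage $h\ge\tau_j+k$ with $d(X_h)\ge\alpha_{j+1}$. Set $\tau_{j+1}=\infty$ if there is no such stage or nothing was selected. All of these policies can be run without knowing the MDP.

Let $\nu_j=\mathbb P^{\beta_j}(\tau_j<\infty,\ X_{\tau_j}\in\cdot)$, and let $M_j$ be its total mass. We have $d\ge\alpha_j$ almost everywhere under $\nu_j$. Since $\tau_{m+1}\ge1+mk>H$, we also have $M_{m+1}=0$.

**Scores.** For $j\le m$ and $\pi\in\mathcal V$, define

$$S_j(\pi)=\int\bar{\mathbb E}_{\pi'}\!\left[\frac{\mathbb I\{\pi'(x)\ne\pi(x)\}}{d(x)}\Big(v_\pi(x)+f_\pi(x)-v_{\pi'}(x)\Big)\right]d\nu_j(x).$$

Note that $S_j(\pi)\ge-1/\alpha_j$.

**The optimal policy has a high score.** Suppose that $\pi^*\in\mathcal V$. The $\pi^*$-continuation acts as $\pi^*$ does, except on an event of probability $f_{\pi^*}(x)$. Therefore $V^*\le v_{\pi^*}+f_{\pi^*}$. If $\pi'(x)\ne\pi^*(x)$, then

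$$v_{\pi'}(x)\le Q^*(x,\pi'(x))\le V^*(x)-\mathbf g(x).$$

Using $d_{\pi^*}\ge d$, we get $S_j(\pi^*)\ge\int\mathbf g\,d\nu_j$.

Put $\Delta_j=\psi(p_j/(4H))$. A union bound over the stages gives $\nu_j(\mathbf g<\Delta_j)\le p_j/4$. Thus

$$M_j\ge p_j/2\quad\Longrightarrow\quad S_j(\pi^*)\ge\Delta_jp_j/4=8p_{j+1}.\tag{4}$$

**The average score is controlled by the next probe.** The expression $\mathbb I\{\pi'(x)\neq\pi(x)\}(v_\pi(x)-v_{\pi'}(x))$ is antisymmetric in $(\pi,\pi')$, so its average is zero. By (3),

$$\bar{\mathbb E}_\pi S_j(\pi)=\int\bar{\mathbb E}_\pi\!\left[\frac{d_\pi f_\pi}{d}\right]d\nu_j=2\,\mathbb P^{\beta_{j+1}}(E),$$

where $E$ is the event that a policy is selected at $\tau_j$ and differs from $\hat\pi$ at some $X_h$ with $h\ge\tau_j+k$.

On $E$, either $\tau_{j+1}<\infty$, or the trajectory visits the set

$$B_\pi=\{x:\ \pi(x)\neq\hat\pi(x),\ d(x)<\alpha_{j+1}\}$$

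of the selected policy $\pi$. The first case has probability at most $M_{j+1}$.

For the second case, let $\beta_j^\pi$ follow $\beta_j$ until $\tau_j$ and then always run the $\pi$-continuation. The probability (3) is at most $1/(2\alpha_j|\mathcal V|)$. So the second case has probability at most

$$\frac1{2\alpha_j}\bar{\mathbb E}_\pi\sum_h\mathbb P^{\beta_j^\pi}(X_h\in B_\pi)\le\frac C{2\alpha_j}\sum_h\bar{\mathbb E}_\pi\,\mu_h(B_\pi)\le\frac{CH\alpha_{j+1}}{2\alpha_j}=\frac{p_{j+1}}2 .$$

The last inequality uses $\bar{\mathbb E}_\pi\mathbb I\{x\in B_\pi\}=d(x)\,\mathbb I\{d(x)<\alpha_{j+1}\}$. We conclude that

$$\bar{\mathbb E}_\pi S_j(\pi)\le2M_{j+1}+p_{j+1}.\tag{5}$$

We need a similar bound at the start of the episode. Let $F(\pi)=\mathbb P^{\hat\pi}(\pi(X_h)\ne\hat\pi(X_h)\text{ for some }h)$. If $\tau_1=\infty$, then $d<\alpha_1$ at every visited state. Hence

$$\bar{\mathbb E}_\pi F(\pi)\le M_1+H\alpha_1\le M_1+p_1.\tag{6}$$

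**The algorithm.** In each round the learner uses fresh episodes to estimate, within $\alpha$, the value of $\hat\pi$ and all the numbers $F(\pi)$, $M_j$ and $S_j(\pi)$. It records $\hat\pi$. It then removes every $\pi\in\mathcal V$ whose estimates satisfy one of the following:

- (a) $\hat F(\pi)\le5p_1$;
- (b) for some $j\le m$, both $\hat M_j\ge3p_j/4$ and $\hat S_j(\pi)<6p_{j+1}$.

The learner stops when $\mathcal V$ is empty, or after $R=\lfloor\alpha^{-1}\log|\Pi|\rfloor+1$ rounds. It returns the recorded policy with the largest estimated value.

**Correctness.** Suppose that all estimates are accurate. We claim that each round removes at least a fraction $\alpha$ of $\mathcal V$.

If $M_1<p_1$, then (6) and Markov's inequality show that at least half of the candidates have $F(\pi)\le4p_1$. Rule (a) removes them.

Otherwise, since $M_{m+1}=0$, there is a $j\le m$ with $M_j\ge p_j$ and $M_{j+1}<p_{j+1}$. Let $\phi$ be the fraction of candidates with $S_j(\pi)\le4p_{j+1}$. Rule (b) removes them. By (5),

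$$3p_{j+1}\ge4p_{j+1}(1-\phi)-\phi/\alpha_j .$$

Since $4p_{j+1}\le1/\alpha_j$ and $CH\ge2$, this gives $\phi\ge\alpha_jp_{j+1}/2\ge\alpha_{j+1}\ge\alpha$. The claim follows.

As $|\Pi|(1-\alpha)^R<1$, the set $\mathcal V$ becomes empty. So $\pi^*$ is removed in some round. By (4), rule (b) cannot remove it, and therefore rule (a) does. In that round $\mathrm{Loss}(\hat\pi)\le F(\pi^*)\le6p_1$. The returned policy has loss at most $6p_1+2\alpha\le\varepsilon$.

**Sampling.** Each round uses $m+1$ batches of $n_0$ episodes. One batch runs $\hat\pi$ and estimates its value and all the $F(\pi)$.

For $j\le m$, batch $j$ follows $\beta_j$ until $\tau_j$, which gives an estimate of $M_j$. If $\tau_j<\infty$, it then plays $k'=\min\{k,H-\tau_j+1\}$ uniformly random actions and follows $\hat\pi$ afterwards. For such an episode, let:

- $x=X_{\tau_j}$, and $G$ be the total reward from stage $\tau_j$ on;
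- $w_\pi=A^{k'}$ if all the random actions agree with $\pi$, and $w_\pi=0$ otherwise;
- $I_\pi$ indicate a visit, after the random actions, to a state where $\pi\ne\hat\pi$.

An unbiased estimate of $S_j(\pi)$ is

$$Y_\pi=\bar{\mathbb E}_{\pi'}\!\left[\frac{\mathbb I\{\pi'(x)\ne\pi(x)\}}{d(x)}\big(w_\pi(G+I_\pi)-w_{\pi'}G\big)\right],$$

with $Y_\pi=0$ when $\tau_j=\infty$. Each weight is at most $A^k$ and has conditional mean one. Hence $|Y_\pi|\le3A^k/\alpha$ and $\mathbb E|Y_\pi|\le3/\alpha$, so $\mathbb EY_\pi^2\le9A^k/\alpha^2$.

By Bernstein's inequality, the batch average errs by more than $\alpha$ with probability at most $2\exp(-n_0\alpha^4/(22A^k))$. The other estimates are averages of $[0,1]$-valued variables and obey the same bound. By a union bound, it suffices to take

$$n_0=\lceil22A^k\alpha^{-4}L\rceil,\qquad L=\log\big(2R(m+1)(|\Pi|+1)/\delta\big).$$

Let $\Lambda=\log(e|\Pi|/\delta)$. We have $\alpha\le1/256$, $m+1\le1/\alpha$ and $R\le\Lambda/\alpha$. It follows that $L\le2\Lambda+2\log(1/\alpha)\le\Lambda/\alpha$. The total number of episodes is at most $R(m+1)n_0\le23A^k\alpha^{-7}\Lambda^2$, which is at most (1). $\square$

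To specialize the theorem to Assumption A1, write

$$\lambda\triangleq1+1/\zeta,\qquad b\triangleq4\cdot32^\zeta c_gH .$$

The recursion becomes $p_{j+1}/b=(p_j/b)^\lambda$, so $\log(1/p_j)\le\lambda^{j-1}\log(8b/\varepsilon)$. Summing over $j$, we find that for every $m\ge1$ the number of episodes is at most

$$A^{\lceil H/m\rceil}\left(\frac{Cc_gH}\varepsilon\right)^{O(\lambda^m)}\log^2(e|\Pi|/\delta),\tag{7}$$

where the implied constant depends only on $\zeta$.

It is useful to compare (7) with the $A^H$ bound of [6]. For any fixed $m$, the action-gap regularity replaces $A^H$ by its $m$-th root, at a polynomial cost in the other parameters. The next section shows that the best choice of $m$ gives the optimal exponent.

## 4 Application of the Action-Gap Theorem to the Minimax Sample Complexity

Fix $A\ge2$, $\zeta>0$ and a constant $\kappa\ge2+2\zeta$. Let $N(H,\varepsilon)$ be the least $n$ with the following property. For every state space and every class with $\log|\Pi|\le H^\kappa$, some online learner uses at most $n$ episodes and achieves loss at most $\varepsilon$ with probability at least $1/2$. It must do so in every MDP that has $\pi^*\in\Pi$, has concentrability at most $H^\kappa$, and satisfies A1 with $c_g=H^\kappa$.

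Define $N_{\rm reset}(H,\varepsilon)$ in the same way for learners with resets, so that $N_{\rm reset}\le N$.

**Theorem 2** (Exact Exponent). *Let $H\to\infty$, and let $\varepsilon=\varepsilon(H)\le1/4$ satisfy $\log(1/\varepsilon)=o(H)$. Then both $\log_AN(H,\varepsilon)$ and $\log_AN_{\rm reset}(H,\varepsilon)$ equal*

$$(1+o(1))\,\frac{H\,\log(1+1/\zeta)}{\log\big(H/\log(H/\varepsilon)\big)} .$$

*In particular, if $1/\varepsilon$ is at most polynomial in $H$, both sample complexities are $A^{(1+o(1))H\log(1+1/\zeta)/\log H}$.*

An ordinary combination lock cannot prove the lower bound. After the first mistake all actions are tied, so A1 fails. We use a chain of locks instead, in which the prize of each lock supplies the action gap inside the previous one. In the following lemma, *block* $j$ consists of stages $(j-1)k+1,\dots,jk$.

**Lemma 1.** *Let $m\ge3$ and $k\ge1$ with $mk\le H$. Let $1\ge q_1=q_2\ge\dots\ge q_m\ge0$ with $q_{m-1}>0$. There are a finite state space, a class $\Pi$ of size $A^H$, and a family of MDPs with $\pi^*\in\Pi$ and concentrability at most $4$, such that the following hold.*

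*(i) Each state is either terminal, with $\mathbf g=\infty$, or live. Under every policy, the state at each stage of block $j$ is live with probability $q_j$, and the state after block $m$ is terminal. Live states of block $j$ have $\mathbf g\ge q_{j+1}/(2Hq_j)$ if $j<m$, and $\mathbf g\ge1/(2H)$ if $j=m$.*

*(ii) Suppose that a learner uses at most $n$ episodes and, in each of these MDPs, achieves loss at most $q_1/4$ with probability at least $1/2$. Then*

$$n+1\ge\frac{q_1}{32}\min\left\{\frac{A^k}m,\ \frac1s\right\},$$

*where $s=q_m/q_{m-1}$ for a learner with resets, and $s=q_m$ for an online learner.*

*Proof.* **Latent dynamics.** Fix a key $\theta\in\mathcal A^H$. The latent state is either the terminal state $\bot$, which is absorbing and gives no reward, or a live pair $(w,z)\in\{0,1\}^2$. The process starts at $(0,0)$ with probability $q_1$, and at $\bot$ otherwise.

Let $h$ be the $i$-th stage of block $j$. Suppose that action $a$ is taken in a live state, and put $y=\mathbb I\{a=\theta_h\}$. Then $w$ is replaced by $wy$. With probability $1/i$, $z$ is replaced by $y$.

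If $i=k$, two more things happen after these updates:

- The agent receives $r_jw$, where $r_2=1/2$ and $r_j=1/(2m)$ for $j\ne2$. If $j=m$, it also receives $z/(2m)$.
- If $j<m$, the process moves to $(z,0)$ with probability $q_{j+1}/q_j$, and to $\bot$ otherwise. If $j=m$, it moves to $\bot$.

There are no other rewards, so the total is at most $1$.

**Observed states.** Let $D$ be a large integer. For each stage fix a bijection $\Psi_h:\{0,1\}^2\times\{1,\dots,D\}\to\{1,\dots,4D\}$. The state $\bot$ is observed as it is. A live pair is observed as the label $\Psi_h(w,z,U)$, where $U$ is a fresh uniform index in $\{1,\dots,D\}$. This defines one MDP for each $(\theta,\Psi)$.

Let $\pi_\theta$ play $\theta_h$ at the live states of stage $h$, and a fixed action at $\bot$. Put $\Pi=\{\pi_\theta:\theta\in\mathcal A^H\}$.

Survival does not depend on the actions, so the live probability in block $j$ is $q_j$. Each live label has probability at most $q_j/D$. Let $\mu_h$ spread mass $q_j$ uniformly over the live labels and put the rest on $\bot$. After block $m$, put all the mass on $\bot$. This gives concentrability at most $4$.

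**Gaps.** For fixed outcomes of the environment's coins, the total reward is nondecreasing in every $y$. Hence $\pi_\theta$ is optimal from every state.

Consider one wrong action at the $i$-th stage of block $j$, followed by the key. The final value of $z$ in this block comes from that stage with probability

$$\frac1i\prod_{l=i+1}^k\Big(1-\frac1l\Big)=\frac1k .$$

On this event, if $j<m$, the agent loses $r_{j+1}\ge1/(2m)$ with probability $q_{j+1}/q_j$. If $j=m$, it loses $1/(2m)$. Since $mk\le H$, part (i) follows.

**Indistinguishability.** We may assume $n\le A^k$. Choose $D$ so that $(A^k+1)^2H/D\le q_1/16$. Draw $\theta$ and the $\Psi_h$ independently and uniformly. Run the learner, and then run its output policy for one more episode.

The optimal value is at least $q_1/2$. So this last episode has expected reward at least $\frac12(q_1/2-q_1/4)=q_1/8$. In particular, a positive reward is observed with probability at least $q_1/8$.

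Compare this with a *null experiment*, which has the same survival probabilities and gives no reward. It labels each newly generated live state uniformly among the unused labels of its stage. The null experiment is independent of $\theta$. Each of its live states is reached by a unique sequence of actions from stage $1$, even with resets.

In the real experiment, sample the bijections lazily. As long as the indices $U$ at a stage are distinct, each new label is uniform among the unused ones, whatever the latent state. Moreover, a positive reward before block $m$ requires all $k$ actions of some block to match the key. We can therefore couple the two experiments so that they agree until one of the following occurs:

1. Two indices $U$ at the same stage coincide.
2. A live state of block $m$ is generated.
3. A live path completes a block with $k$ actions that all match the key.

The first event has probability at most $(n+1)^2H/D\le q_1/16$. We bound the other two in the null experiment.

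An online episode reaches block $m$ alive with probability $q_m$. An episode with resets attempts the passage into block $m$ at most once, and succeeds with probability $q_m/q_{m-1}$. So the second event has probability at most $(n+1)s$.

At most $(n+1)m$ blocks are completed, and their action sequences are independent of $\theta$. So the third event has probability at most $(n+1)mA^{-k}$.

It follows that $q_1/8\le q_1/16+(n+1)(s+mA^{-k})$, which gives (ii). $\square$

*Proof of Theorem 2.* Put $\ell=\log(H/\varepsilon)$ and $u=H/\ell$. Then $u\to\infty$ and $u\le H$.

**Upper bound.** Apply (7) with $\delta=1/2$ and $m=\lfloor\log_\lambda(u/\log^2u)\rfloor$. Then $m=(1+o(1))\log u/\log\lambda$. The logarithm of the last two factors of (7) is

$$O(\lambda^m\ell)=O(H/\log^2u)=o(H/\log u).$$

Therefore $\log_AN\le(1+o(1))H\log\lambda/\log u$.

**Lower bound.** Apply Lemma 1 with

$$m=4+\lceil\log_\lambda(2\zeta u\log A)\rceil,\qquad k=\lfloor H/m\rfloor,$$

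and with $q_1=q_2=4\varepsilon$ and $q_{j+1}=q_j^\lambda/H$ for $j\ge2$.

By part (i), every live state of block $j$ has $\mathbf g\ge q_j^{1/\zeta}/(2H^2)$. At a stage of that block we thus have

$$\mathbb P^\beta(\mathbf g(X_h)\le t)\le q_j\,\mathbb I\{q_j\le(2H^2t)^\zeta\}\le(2H^2)^\zeta t^\zeta .$$

For large $H$, the numbers $(2H^2)^\zeta$, $4$ and $\log|\Pi|$ are all at most $H^\kappa$. So these MDPs are among those in the definition of $N_{\rm reset}$.

For $H\ge4$ we have $q_3\le4\varepsilon/H\le e^{-\ell/2}$. Hence

$$s=\frac{q_m}{q_{m-1}}\le q_{m-1}^{1/\zeta}\le\exp\left(-\frac{\ell\lambda^{m-4}}{2\zeta}\right)\le A^{-H}.$$

Part (ii) now gives $N_{\rm reset}+1\ge\varepsilon A^k/(8m)$. Finally, $k=(1+o(1))H\log\lambda/\log u$, while $\log(8m/\varepsilon)=O(\ell)=o(H/\log u)$. $\square$

The hard MDPs have only five latent states per stage. They also satisfy the same gap bound under the reference measures $\mu_h$. The exponent is therefore unchanged if the regularity is imposed under the reference measure, as in [1].

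Two limiting cases are instructive. First, take $m=3$, $k=\lfloor H/3\rfloor$, $q_1=q_2=1$ and $q_3=0$ in Lemma 1. Every nonzero gap is then at least $1/(2H)$, yet $\Omega(A^{\lfloor H/3\rfloor})$ episodes are needed. This is why A1 cannot exempt ties.

Second, suppose that $\mathbf g\ge1/(2H^2)$ everywhere and that $\varepsilon=1/4$. Theorem 1 applies with a constant profile, for which $\log(1/\alpha_{m+1})=O(m^2\log H)$. Taking $m=\lceil(H/\log H)^{1/3}\rceil$ shows that $\exp(O(H^{2/3}\log^{1/3}H))$ online episodes suffice. For a lower bound, apply Lemma 1 with $q_1=q_2=1$, $q_{j+1}=q_j/H$ for $j\ge2$, $m=\lceil\sqrt{H/\log H}\rceil$ and $k=\lfloor H/m\rfloor$. It shows that $\exp(\Omega(\sqrt{H\log H}))$ online episodes are necessary.

## 5 Conclusion

We determined the exponent of the minimax sample complexity of policy search under concentrability and the action-gap regularity. The regularity helps even when the value function is not modeled at all. It shortens the horizon over which exhaustive search is needed from $H$ to $H\log(1+1/\zeta)/\log H$, up to a factor $1+o(1)$. No learner does better, even with resets.

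Several questions remain open. For a uniform gap, our bounds show that the online complexity is superpolynomial and subexponential, but they do not match. Our algorithm enumerates the policy class, and we do not know whether it can be implemented efficiently with a classification oracle. Finally, the upper bound uses the last stage to end the chain of disagreements, so it does not cover discounted problems in which only the stationary optimal policy is modeled.
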